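# Strong Consistency of Deterministic Markov Models Under Arbitrary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic Markov model summarizes the history of a reinforcement learning agent by the state of a finite automaton and leaves the observations unmodeled. Mahmud and Lloyd compare such models by a marginal likelihood of the rewards alone. We show that their consistency theorem for this likelihood fails when mistakes are rare, and that a much stronger one holds once a model may share a reward distribution among state-action pairs. The posterior over all automata then converges almost surely, in total variation, to a distribution on models that are wrong only finitely often. This holds for every policy, observation process and parameter value, with a tail bound that is uniform in time. The prior needs a finite moment of order greater than the number $K$ of distinct reward distributions, and no order below $K$ suffices. Iterating the criterion recovers the recurrent part of the minimal Markov decision process, with no identifiability assumption and with arbitrarily sparse exploration.

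**Keywords:** partially observable reinforcement learning, deterministic Markov models, consistency of Bayesian estimators, parameter tying, bisimulation

## 1. Introduction

An agent in a partially observable reinforcement learning (RL) problem has to decide what to remember. One approach is to compute a state from the history with a finite automaton, and to plan in the resulting Markov decision process (MDP) (McCallum, 1995; Hutter, 2009). Mahmud and Lloyd (n.d.) call such an automaton a deterministic Markov model (DMM). They score it by the marginal likelihood of the rewards given the actions and observations, so the observation process may be far more complicated than the automaton.

They state two kinds of consistency for this score. Their Theorem 8 (type 1) says that the true DMM overwhelms, in probability, any one DMM that mispredicts rewards infinitely often. Their Theorem 13 (type 2) concerns the estimated transition probabilities, and assumes that any two true states can be told apart through the rewards that follow a common input word. A learner, however, chooses among infinitely many automata, and two states may matter to it even though they differ only in their transition probabilities. In this paper we prove consistency theorems that cover both situations.

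### 1.1 Our Approach in Brief

We let a model color the state-action pairs of its automaton, and we give each color one unknown reward distribution with a Jeffreys prior. Our results are as follows.

1. The posterior over all colored automata converges almost surely to a distribution on models whose coloring of the time steps is eventually the true one (Theorem 6). We assume no stationarity, ergodicity, exploration or bound on the number of states.
2. The moment condition that this theorem places on the prior has the best possible critical order (Theorem 7). In particular, a distribution on the number of states guarantees consistency in every environment exactly when all its moments are finite (Corollary 8).
3. Applying the criterion repeatedly, with the previous answer as the new target, identifies the recurrent part of the minimal MDP (Theorem 10). The identifiability assumption is replaced by a condition on exploration, which the agent can enforce at an arbitrarily slowly growing cost (Corollary 12).

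### 1.2 The Rare Mistake Problem

A Bayesian pays about $\frac12\log n$ for each parameter used $n$ times. With ergodic data, a wrong model loses an amount linear in $n$, which dominates this cost. Under a general policy it may make only $\log n$ or $\log\log n$ mistakes, and can then win by having fewer parameters. Proposition 5 turns this into a counterexample to Theorem 8 of Mahmud and Lloyd.

The same effect makes a positive result delicate. Standard bounds on Bayesian mixtures lose a term of order $\log n$, and we cannot afford any loss that grows with $n$. The parameter costs of the truth and of its competitors have to cancel, uniformly over an infinite model class.

### 1.3 Related Work

The closest consistency result in RL is due to Sunehag and Hutter (2010). Their main theorem treats a finite class of bounded-memory machines under ergodic sampling. They extend it to countable classes under the hypothesis that the penalty eventually excludes all larger models.

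Regular decision processes (Ronca and De Giacomo, 2021; Cipollone et al., 2023) and stochastic reward machines (Corazza et al., 2022) are learned from repeated episodes, with a finite-state law for the observations. Murjani and Patel (2026) determine when a fixed policy can distinguish two given processes. Maillard et al. (2013) bound the regret for a finite set of representations that contains a weakly communicating MDP, without identifying it. The PAC and regret bounds in this literature are of a different kind from our results, and we do not improve their rates.

For sources without actions, Kieffer (1993) proves strong consistency for finite-state model classes. Csiszár and Shields (2000) prove that BIC finds the order of a Markov chain with no prior bound, whereas a Bayesian estimator can fail on uniform noise. Strelioff and Crutchfield (2014) compute posteriors over automata, and Jääskinen et al. (2014) use tied parameters for Markov chains.

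Doob's (1949) argument gives consistency only at almost every parameter, which says nothing about deterministic rewards, for example. The nearest precedent for our condition on the prior is Diaconis and Freedman (1993). For nested partitions and a balanced design, they show that rapidly decreasing weights give consistency everywhere, while slowly decreasing weights fail at pure noise. Our partitions are neither nested nor balanced, and may depend on past rewards.

We borrow several ideas. Comparing the prior masses of small balls is standard in the analysis of Bayes factors (Ghosal et al., 2008). Inconsistency caused by a mixture of wrong models that imitates the truth appears in Barron et al. (1999). Our imitation uses the reversibility proof of Burke's theorem (Burke, 1956; Kelly, 1979). Our second algorithm forces exploration sparsely, as Cowan and Katehakis (2015) do for bandits, and our first follows the partition refinement of Givan et al. (2003).

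### 1.4 Paper Organization

Section 2 defines the environments and models. Section 3 gives the criterion and the consistency theorems, and Section 4 applies them to an online agent. Section 5 concludes. The proofs are in the appendices.

## 2. Modeling RL Environments

### 2.1 Preliminaries

The sets $\mathcal A$, $\mathcal O$ and $\mathcal R\subset\mathbb R$ of actions, observations and rewards are finite, and $d\triangleq|\mathcal R|-1\ge1$. We write $[k]\triangleq\{1,\dots,k\}$. For a distribution $\vartheta$ and a count vector $\mathbf n$ on $\mathcal R$, put $|\mathbf n|\triangleq\sum_r\mathbf n(r)$ and $\vartheta^{\mathbf n}\triangleq\prod_r\vartheta(r)^{\mathbf n(r)}$, with $0^0=1$.

The history before step $t\ge0$ is $h_t\triangleq a_0o_0\cdots a_{t-1}o_{t-1}$. A policy may be randomized and may depend on the entire past. Let $\mathcal F_t$ be generated by that past together with $a_t$. Given $\mathcal F_t$, the environment draws $(r_t,o_t)$ from a distribution that depends on $(h_t,a_t)$, with marginals $R(\cdot|h_t,a_t)$ and $O(\cdot|h_t,a_t)$. The optimal action-value function for a fixed discount $\gamma\in[0,1)$ is $Q^*(h,a)$.

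### 2.2 Deterministic Markov Models

A DMM $\xi$ is a deterministic finite automaton over $\mathcal A\times\mathcal O$. Its states are $\mathcal S=[s]$ for some $s$, and it starts in state 1. Unreachable states are allowed. We write $\kappa(h)$ for its state after reading $h$.

The following are the two modeling assumptions of Mahmud and Lloyd. Our main theorem uses only the first.

**Assumption 1** *There are a DMM $\xi^g$ and distributions $\theta^g_{q,a}$ such that $R(\cdot|h,a)=\theta^g_{\kappa^g(h),a}$ for all $h,a$.*

**Assumption 2** *There are distributions $\phi^g_{q,a}$ on $\mathcal S^g$ such that $\sum_{o:\,\kappa^g(hao)=q'}O(o|h,a)=\phi^g_{\kappa^g(h),a}(q')$ for all $h,a,q'$.*

We write $q_t\triangleq\kappa^g(h_t)$. Anything that occurs at infinitely many steps of a trajectory is called *recurrent*.

### 2.3 Tied Models

**Definition 3** *A model is a triple $\mu=(\xi,k,c)$, where $\xi$ is a DMM, $1\le k\le|\mathcal S||\mathcal A|$, and $c:\mathcal S\times\mathcal A\to[k]$ is a coloring. Its size is $|\mu|\triangleq|\mathcal S|$ and its weight is $w(\mu)\triangleq k|\mu|^{d/2}$. The set of all models is $\mathbf H$.*

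Let $\theta_1,\dots,\theta_K$ be the distinct distributions among the $\theta^g_{q,a}$. The true model $g$ consists of $\xi^g$ and the coloring that gives $(q,a)$ the color $j$ when $\theta^g_{q,a}=\theta_j$.

A model $\mu$ gives step $t$ the color $i_t\triangleq c(\kappa(h_t),a_t)$. We write $j_t$ for the color given by $g$, so $r_t$ has conditional law $\theta_{j_t}$. The pair $(i_t,j_t)$ is the *cell* of step $t$. A set of cells is a *matching* if no two of them share a first coordinate or a second coordinate.

**Definition 4** *The mismatch of $\mu$ at time $n$ is*
$$\Delta_n(\mu)\triangleq\min_{\text{matchings }M}\#\{t<n:(i_t,j_t)\notin M\}.$$
*The model is exact on a trajectory if its recurrent cells form a matching.*

The mismatch is nondecreasing in $n$, and it is bounded precisely when $\mu$ is exact. After finitely many steps, an exact model gives two steps the same color if and only if their reward distributions are equal.

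### 2.4 The Minimal MDP

Under both assumptions, write $q\sim_0q'$ if $\theta^g_{q,a}=\theta^g_{q',a}$ for all $a$. Write $q\sim_{l+1}q'$ if $q\sim_lq'$ and $\phi^g_{q,a}(E)=\phi^g_{q',a}(E)$ for every action $a$ and every $\sim_l$-class $E$. These relations stabilize at a relation $\sim$, the coarsest bisimulation.

Rewards and transitions are well defined on the classes of $\sim$, and they form the *minimal MDP*. If $\bar Q$ is its optimal action-value function and $\bar q$ is the class of $\kappa^g(h)$, then
$$Q^*(h,a)=\bar Q(\bar q,a).\tag{1}$$
Indeed, the right side is a bounded solution of the Bellman optimality equation on histories, and that solution is unique.

## 3. Inference of the Correct Model

### 3.1 The Bayesian Criterion

Let $\mathrm{Dir}$ be the Dirichlet$(\frac12,\dots,\frac12)$ prior, and put $m(\mathbf n)\triangleq\int\vartheta^{\mathbf n}\,\mathrm{Dir}(d\vartheta)$. Adding one occurrence of $r$ to $\mathbf n$ multiplies $m(\mathbf n)$ by the prediction of Krichevsky and Trofimov (1981),
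$$\frac{\mathbf n(r)+1/2}{|\mathbf n|+(d+1)/2}.\tag{2}$$

Let $\mathbf n_i$ count the rewards at the steps $t<n$ with $i_t=i$. For a prior $W$ on $\mathbf H$, the marginal likelihood and the posterior are
$$L_n(\mu)\triangleq\prod_{i=1}^k m(\mathbf n_i),\qquad \Pi_n(\mu)\triangleq\frac{W(\mu)L_n(\mu)}{\sum_{\mu'}W(\mu')L_n(\mu')}.$$
The *prediction* of $\mu$ for $r_n$ is (2) with $\mathbf n=\mathbf n_{i_n}$.

Call a model *untied* if every state-action pair has its own color. For binary rewards, $L_n$ on untied models is the marginal likelihood of Mahmud and Lloyd. For larger alphabets their Dirichlet parameter is $1/|\mathcal R|$. The next result contradicts their Theorem 8, and is the reason we allow tying.

**Proposition 5** *There are an environment with binary rewards satisfying Assumptions 1 and 2, a deterministic policy and a DMM $\xi$ with the following property. On every trajectory, the untied model on $\xi$ mispredicts the reward probability by at least $1/5$ infinitely often. Nevertheless, the untied likelihoods satisfy $L_n(\xi^g)/L_n(\xi)\to0$ almost surely.*

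### 3.2 Consistency of the Posterior

#### 3.2.1 Consistency for Rewards (Type 1)

Write $M_p(W)\triangleq\sum_\mu W(\mu)w(\mu)^p$. Our main theorem is the following.

**Theorem 6** *Suppose that Assumption 1 holds, that $W(g)>0$, and that $M_p(W)<\infty$ for some $p>K$. Then the following hold under every policy.*

*(i) Let $0<\beta<\frac d2\min\{1,p-K\}$ and $0<\varepsilon<1$. With probability at least $1-\varepsilon$,*
$$\Pi_n\{\mu:|\mu|+\Delta_n(\mu)\ge v\}\le C\,\frac{M_p(W)}{W(g)}\,v^{-\beta}\qquad\text{for all }n\ge0\text{ and }v\ge1.$$
*The constant $C$ depends only on $p,\beta,\varepsilon$, the alphabet sizes and $\theta_1,\dots,\theta_K$.*

*(ii) Almost surely, $\Pi_n$ converges in total variation to a distribution $\Pi_\infty$ supported on exact models.*

*(iii) Almost surely, for every $\mu\in\mathbf H$, the ratio $L_n(\mu)/L_n(g)$ has a finite limit, which is zero unless $\mu$ is exact. The prediction of each exact model differs from $\theta_{j_n}$ by $o(1)$, and so does the posterior average of all predictions.*

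By (i), a model drawn from the posterior miscolors a number of steps that stays bounded in probability, however long the history is. The bound is the same for all policies and observation processes. By (ii), every maximum a posteriori model is exact from some time on.

By (iii), a model that mispredicts by a fixed amount infinitely often is overwhelmed by $g$, however rare its mistakes are. This is the conclusion sought by Mahmud and Lloyd, now with almost sure convergence. The $\theta_j$ may have zero entries throughout.

#### 3.2.2 Sharpness of the Condition on the Prior

**Theorem 7** *Let $\mathcal O\supseteq\mathcal R$, and let $\theta_1,\dots,\theta_K$ be distinct and strictly positive. Consider the environment with independent rewards $r_t\sim\theta_{1+(t\bmod K)}$ and observations $o_t=r_t$. Let $\omega$ be a strictly positive distribution on $\{1,2,\dots\}$ such that $\sum_s\omega_ss^{pd/2}=\infty$ for some $0<p<K$.*

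*Then there are a prior $W$ of full support with $W\{|\mu|=s\}=\omega_s$, and a deterministic sequence of times tending to infinity, along which almost surely $\Pi_n(\mu)\to0$ for every $\mu$. Moreover, for $p'>0$, we have $M_{p'}(W)<\infty$ whenever $\sum_s\omega_ss^{p'd/2}<\infty$.*

Given $0<p'<K$, take $p'<p<K$ and $\omega_s\propto s^{-1-pd/2}$. The posterior mass then escapes to infinity although $M_{p'}(W)$ is finite. Thus $K$ is the critical order in Theorem 6, for every $K$ and every reward alphabet.

**Corollary 8** *Let $\mathcal O\supseteq\mathcal R$, and let $\omega$ be a strictly positive distribution on model sizes. The following are equivalent.*

*(a) All moments of $\omega$ are finite.*

*(b) Theorem 6(ii) holds for every prior of full support with size distribution $\omega$, every environment satisfying Assumption 1, and every policy.*

#### 3.2.3 Consistency for State Transitions (Type 2)

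Suppose an agent chooses one of two doors, observes "win" or "lose" at the next step, and is then paid accordingly. If the doors differ only in the chance of winning, then the rewards given the observations do not depend on the door. The reward likelihood cannot separate the two states that follow the choice, although a planner must. The identifiability assumption of Mahmud and Lloyd excludes such environments.

We handle them by first learning which states predict the rewards, then which states predict those states, and so on. Algorithm 1 uses the criterion of Section 3.1 with other targets in place of the rewards. For two maps $\lambda,\lambda'$ on histories, $\Delta_n(\lambda,\lambda')$ is the mismatch of Definition 4 for the cells $(\lambda(h_t),\lambda'(h_t))$.

> **Algorithm 1** State construction at time $n\ge1$.
>
> Let $\lambda_{-1}$ be constant. For $l=0,\dots,n$:
>
> 1. If $l=0$, take the targets $r_t$, $t<n$. Otherwise take the targets $\lambda_{l-1}(h_{t+1})$, $t<n$. Their alphabet is the codomain of $\lambda_{l-1}$ with one unused letter added.
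> 2. Form the posterior on $\mathbf H$ for these targets, using the prior $W$.
> 3. Keep the model $\mu_l$ of time $n-1$ if it exists and has at least half the largest posterior probability. Otherwise let $\mu_l$ be the first maximizer in a fixed enumeration.
> 4. With $c$ and $\kappa$ taken from $\mu_l$, set $\lambda_l(h)\triangleq\big(\lambda_{l-1}(h),(c(\kappa(h),a))_{a\in\mathcal A}\big)$.
>
> Return $\lambda_l$ for the least $l<n$ that minimizes $l+\Delta_n(\lambda_l,\lambda_{l+1})$.

The returned map is computed by a finite automaton, and we call its values *labels*. Empirical reward and transition frequencies define an MDP on the labels, with arbitrary distributions at unvisited pairs. Let $\hat Q_n$ be its optimal action-value function.

**Definition 9** *A trajectory is fair if, for every DMM, each recurrent state occurs with each action infinitely often.*

Fairness imposes no rate. By the conditional Borel–Cantelli lemma, it holds almost surely when all action probabilities are bounded below, as they are in the algorithm of Mahmud and Lloyd.

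**Theorem 10** *Suppose that Assumptions 1 and 2 hold, that $W$ has full support, and that $|\mu|$ has all moments under $W$. Under every policy, the following hold for almost every fair trajectory.*

*(i) Algorithm 1 eventually returns one fixed map $\lambda$. For all sufficiently large $t,t'$, we have $\lambda(h_t)=\lambda(h_{t'})$ if and only if $q_t\sim q_{t'}$.*

*(ii) At each recurrent label and each action, the empirical reward and transition distributions converge to those of the minimal MDP.*

*(iii) $\max_a|\hat Q_n(\lambda(h_n),a)-Q^*(h_n,a)|\to0$.*

Fairness is a condition that Mahmud and Lloyd do not impose. Some such condition is unavoidable for identifying the states, even when the rewards distinguish them.

**Proposition 11** *There are a policy and two environments satisfying Assumptions 1 and 2 such that no learner achieves Theorem 10(i) almost surely in both. In each environment, $\xi^g$ has two states, and their reward distributions differ under every action.*

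## 4. Online Learning and Planning

An agent can make its own trajectory fair. Fix a nondecreasing unbounded function $f:\mathbb N\to\mathbb N$. List the triples $(\xi,s,a)$, consisting of a DMM, one of its states and an action, in a sequence in which each triple appears infinitely often.

> **Algorithm 2** Action selection at step $t$.
>
> Among the first $f(t)$ entries, find the earliest unused entry $(\xi,s,a)$ such that $\xi$ is in state $s$ after $h_t$. If there is one, play $a$ and mark the entry as used. Otherwise run Algorithm 1 and act greedily for $\hat Q_t$ at the current label (arbitrarily if $t=0$).

The models kept by Algorithm 1 are updated at every step, including the steps that use an entry.

**Corollary 12** *Under the hypotheses of Theorem 10, Algorithm 2 produces a fair trajectory, and almost surely*
$$\#\{t<n:Q^*(h_t,a_t)<\max_aQ^*(h_t,a)\}\le f(n)+O(1).$$

The $O(1)$ term is random. The environment need not be communicating, since each action is judged from the history at which it is taken.

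## 5. Conclusion

With tied parameters, the reward likelihood is strongly consistent over all DMMs under every policy, and the critical moment of the prior is the number of distinct reward distributions. Under fair exploration, the same criterion recovers the recurrent part of the minimal MDP.

We have not settled the boundary case $p=K$. The constant in Theorem 6 depends on the separation of the reward distributions and on their smallest positive entries, and Theorem 10 gives no rate. Our results concern the exact posterior and make no claim of computational efficiency.

## Appendix A. Proof of Type-1 Consistency

The proof uses only that $r_t$ is $\mathcal F_{t+1}$-measurable and has conditional law $\theta_{j_t}$ given $\mathcal F_t$. It therefore applies to any target sequence with these properties on a finite alphabet of at least two letters.

Constants $C$ may change from line to line, and depend only on the quantities listed in Theorem 6(i).

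### A.1 Preliminaries

Let $D(\vartheta,\theta)\triangleq\|\sqrt\vartheta-\sqrt\theta\|_2$ be the Hellinger distance. Recall that $D^2$ is at most the KL divergence, at most the $\ell_1$ distance, and at most 2. Put $\sigma\triangleq\min_{j\ne j'}D(\theta_j,\theta_{j'})$, with $\sigma\triangleq1$ if $K=1$.

**Lemma 13** *For all count vectors $\mathbf n$, distributions $\theta$ and radii $\rho>0$,*
$$C^{-1}\le\frac{(1+|\mathbf n|)^{d/2}\,m(\mathbf n)}{\max_\vartheta\vartheta^{\mathbf n}}\le C,\tag{3}$$
$$\mathrm{Dir}\{\vartheta:D(\vartheta,\theta)\le\rho\}\le C\rho^d.\tag{4}$$

**Proof** Up to a constant factor, $m(\mathbf n)$ is $\prod_r\Gamma(\mathbf n(r)+\frac12)/\Gamma(|\mathbf n|+\frac{d+1}2)$. Uniformly over integers $x\ge0$, Stirling's formula gives $\Gamma(x+\frac12)\asymp x^xe^{-x}$ and $\Gamma(x+\frac{d+1}2)\asymp x^xe^{-x}(1+x)^{d/2}$. This proves (3).

Under $\mathrm{Dir}$, the vector $\sqrt\vartheta$ is uniform on the positive part of the unit $d$-sphere, which gives (4). ∎

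We use two classical facts. Ville's inequality says that a nonnegative supermartingale with constant initial value $S_0$ ever exceeds $aS_0$ with probability at most $1/a$. Optional skipping says that the rewards at the successive steps with $j_t=j$ form an initial segment of an i.i.d. sequence with law $\theta_j$.

Let $\mathbf n_{ij}$ count the rewards before time $n$ in cell $(i,j)$, and let $\mathbf N_j\triangleq\sum_i\mathbf n_{ij}$. Their totals are $n_{ij}$ and $N_j$. Note that $\mathbf N_j$ does not depend on $\mu$. Put $B_n(\mu)\triangleq L_n(\mu)/L_n(g)$.

Let $\Omega_1$ be the event that $\theta_{j_t}(r_t)>0$ for all $t$ and
$$|\mathbf N_j(r)-N_j\theta_j(r)|\le CN_j^{3/4}\qquad\text{for all }n,j,r.$$
For large $C$ it has probability at least $1-\varepsilon/3$, by optional skipping, Hoeffding's inequality and a union bound over the values of $N_j$.

### A.2 Cancelling the Cost of Frequent Colors

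A *pinning* of $\mu$ is an injection $\iota:J\to[k]$, where $J\subseteq[K]$. The cells $(\iota(j),j)$ are *pinned*, and all other cells are *active*. Colors outside $\iota(J)$ are *free*. For $\vartheta=(\vartheta_1,\dots,\vartheta_k)$ define
$$\ell_n(\vartheta)\triangleq\prod_{(i,j)\text{ active}}\vartheta_i^{\mathbf n_{ij}}\big/\theta_j^{\mathbf n_{ij}}.$$
For fixed $\mu,\iota,\vartheta$, this is a nonnegative supermartingale starting at 1, because the cell of step $t$ is $\mathcal F_t$-measurable.

Let $V_0\ge4$ be a sufficiently large constant power of two. In particular we require $2/V_0<\sigma^2/4$. A *scale* is a power of two $V\ge V_0$. For a scale $V$ put
$$\tilde\theta_j(r)\triangleq\Big(1-\frac1V\Big)\theta_j(r)+\frac1{(d+1)V},\qquad\text{so that}\qquad D^2(\tilde\theta_j,\theta_j)\le\frac2V.$$
Let $\nu$ be the law of $\vartheta$ under which $\vartheta_{\iota(j)}=\tilde\theta_j$ for $j\in J$, and the free coordinates are independent with law $\mathrm{Dir}$.

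Let $V_n(\mu)$ be the least scale that is at least $|\mu|+\Delta_n(\mu)$. Given $n$ and $\mu$, take
$$V=V_n(\mu),\qquad J=\{j:N_j\ge V^4\}.$$
An optimal matching omits at most $V$ steps, so it contains a cell $(\iota(j),j)$ for each $j\in J$. We call this $\iota$ the *natural pinning*. Each of its active cells holds at most $V^4$ steps. Lemmas 14–16 refer to this choice of $V$, $J$ and $\iota$.

**Lemma 14** *On $\Omega_1$,*
$$B_n(\mu)\le C\prod_{j\notin J}(1+N_j)^{d/2}\int\ell_n\,d\nu.$$

**Proof** For $j\in J$ and $i=\iota(j)$, write $\mathbf n_i=\mathbf n_{ij}+\mathbf f_j$ and $\mathbf N_j=\mathbf n_{ij}+\mathbf e_j$. The vectors $\mathbf e_j$ and $\mathbf f_j$ count omitted steps, so each has total at most $V$.

Add either vector to $\mathbf n_{ij}$ one reward at a time. Every intermediate vector is within $\ell_1$ distance $2V$ of $\mathbf N_j$, and $N_j\ge V^4$. There are two cases for the factor (2).

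- If $\theta_j(r)>0$, then on $\Omega_1$ the factor is $\theta_j(r)(1+O(1/V))$.
- If $\theta_j(r)=0$, then $r$ does not occur in $\mathbf N_j$, so it can occur only in $\mathbf f_j$. The factor is at most $(V+\frac12)/(V^4-V)\le\tilde\theta_j(r)$.

Each product has at most $V$ factors, and $\theta_j\le\tilde\theta_j/(1-1/V)$. Hence, for $V_0$ large,
$$\frac{m(\mathbf n_{\iota(j)})}{m(\mathbf N_j)}\le C\,\frac{\tilde\theta_j^{\mathbf f_j}}{\theta_j^{\mathbf e_j}}\qquad(j\in J).$$
For $j\notin J$, (3) gives $1/m(\mathbf N_j)\le C(1+N_j)^{d/2}/\theta_j^{\mathbf N_j}$. Multiplying these bounds proves the lemma, since
$$\int\ell_n\,d\nu=\prod_{i\text{ free}}m(\mathbf n_i)\ \prod_{j\in J}\frac{\tilde\theta_j^{\mathbf f_j}}{\theta_j^{\mathbf e_j}}\ \prod_{j\notin J}\frac1{\theta_j^{\mathbf N_j}}.\qquad∎$$

### A.3 Localizing the Parameters

For powers of two $x,y\ge1$, let $G_{x,y}$ be the set of models with $x/2<|\mu|\le x$ and $y/2<k\le y$. If $\mu\in G_{x,y}$, then $y<2x|\mathcal A|$ and $x\le V_n(\mu)$.

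Let $\Omega_2$ be the event that, for all models, pinnings and times,
$$\prod_{(i,j)\text{ active}}m(\mathbf n_{ij})\big/\theta_j^{\mathbf n_{ij}}\le(2|\mu|)^{C|\mu|}.$$
By (2), each left side is a nonnegative supermartingale starting at 1. The number of pairs $(\mu,\iota)$ with $|\mu|=s$ is at most
$$s^{s|\mathcal A||\mathcal O|}(s|\mathcal A|)^{s|\mathcal A|+1}(s|\mathcal A|+1)^K=(2s)^{O(s)}.$$
By Ville's inequality, $\Omega_2$ has probability at least $1-\varepsilon/3$ for large $C$.

Define
$$\mathcal E(\vartheta)\triangleq\sum_{(i,j)\text{ active}}n_{ij}D^2(\vartheta_i,\theta_j).$$

**Lemma 15** *There is a constant $C_1\ge V_0$ with the following property. Let $\mu\in G_{x,y}$ and $T\triangleq C_1x\log V$. On $\Omega_1\cap\Omega_2$, if $\mathcal E(\vartheta)>T$, then $\ell_n(\vartheta)\le V^{-(2K+1)d}$.*

**Proof** All sums are over nonempty active cells. Put $\hat\theta_{ij}\triangleq\mathbf n_{ij}/n_{ij}$ and $\Lambda\triangleq\sum n_{ij}KL(\hat\theta_{ij}\|\theta_j)$. There are at most $K|\mathcal A|x$ such cells, each holding at most $V^4$ steps. So (3) and $\Omega_2$ give $\Lambda\le Cx\log V$.

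By the triangle inequality and $D^2\le KL$,
$$KL(\hat\theta_{ij}\|\vartheta_i)\ge\tfrac12D^2(\vartheta_i,\theta_j)-KL(\hat\theta_{ij}\|\theta_j).$$
Therefore
$$\log\ell_n(\vartheta)=\Lambda-\sum n_{ij}KL(\hat\theta_{ij}\|\vartheta_i)\le2\Lambda-\tfrac12\mathcal E(\vartheta).$$
It suffices to take $C_1$ large. ∎

The set $\{\mathcal E\le T\}$ depends on the data. We cover it by one of a small family of fixed sets.

An *index* is a tuple $I=(x,y,V,J,(U_j)_{j\notin J})$. Here $V$ is a scale, $J\subseteq[K]$, and $x\le V$, $y<2x|\mathcal A|$ and $U_j\le V^4$ are powers of two, each at least 1. With $T=C_1x\log V$, put
$$J'\triangleq\{j\notin J:2T/U_j<\sigma^2/4\}.$$
Call $I$ *wide* if $8T/V<\sigma^2/4$.

For $\mu\in G_{x,y}$ and a pinning $\iota$ with domain $J$, let $F=F(I,\mu,\iota)$ be the set of $\vartheta$ for which there are pairwise distinct free colors as follows:

- for each $j\in J'$, a color $i(j)$ with $D^2(\vartheta_{i(j)},\theta_j)\le2T/U_j$;
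- if $I$ is wide, one more color $i^*$ with $D^2(\vartheta_{i^*},\theta_j)\le8T/V$ for some $j\in[K]$.

Given $n$ and $(x,y,V)$, the *natural index* has $J=\{j:N_j\ge V^4\}$, and $U_j$ equal to the least power of two that is at least $1+N_j$.

**Lemma 16** *Let $\mu\in G_{x,y}$ and $V=V_n(\mu)$, and take the natural index and pinning. If $\vartheta_{\iota(j)}=\tilde\theta_j$ for $j\in J$ and $\mathcal E(\vartheta)\le T$, then $\vartheta\in F$.*

**Proof** Let $j\in J'$. Then $U_j\ge2$, so $N_j\ge U_j/2$. All cells $(i,j)$ are active, so by averaging some color $i(j)$ satisfies
$$D^2(\vartheta_{i(j)},\theta_j)\le T/N_j\le2T/U_j.$$
For $j\in J$ put $i(j)\triangleq\iota(j)$. Every $\vartheta_{i(j)}$, $j\in J\cup J'$, is at distance less than $\sigma/2$ from $\theta_j$. These colors are therefore distinct, and those with $j\in J'$ are free.

Suppose now that $I$ is wide. Then $V>16T\ge16\max\{V_0,x\}$. Minimality of $V$ gives $|\mu|+\Delta_n(\mu)>V/2$, and so $\Delta_n(\mu)>V/8$.

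Call a cell *close* if $D^2(\vartheta_i,\theta_j)\le8T/V$. Pinned cells are close. Since $\mathcal E(\vartheta)\le T$, the cells that are not close hold at most $V/8$ steps in total. Hence the close cells do not form a matching.

Closeness implies distance less than $\sigma/2$, so no color $i$ is close to two values of $j$. Thus some $j$ is close to two colors. Neither of them equals $i(j')$ for any $j'\ne j$, and at most one equals $i(j)$. One of them can therefore serve as $i^*$. ∎

**Lemma 17** *For every index, with $z\triangleq yT^{d/2}$, and for every corresponding $\mu$ and $\iota$,*
$$y^{|J|}\,\nu(F)\prod_{j\notin J}U_j^{d/2}\le Cz^K\min\{1,zV^{-d/2}\}.$$

**Proof** Take a union bound over the colors in the definition of $F$, and use independence and (4). Each $j\in J$ contributes the factor $y\le z$. Each $j\in J'$ contributes at most $Cy(T/U_j)^{d/2}U_j^{d/2}=Cz$. Each remaining $j$ contributes $U_j^{d/2}\le(8T/\sigma^2)^{d/2}\le Cz$. Ignoring $i^*$, we obtain the bound $Cz^K$.

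If $I$ is wide, including $i^*$ gives a further factor $Cy(T/V)^{d/2}=CzV^{-d/2}$. If $I$ is not wide, then $zV^{-d/2}\ge(\sigma^2/32)^{d/2}$, so the first bound suffices. ∎

### A.4 Proof of Theorem 6

For each index $I$, the process
$$S^I_n\triangleq\sum_{\mu\in G_{x,y}}W(\mu)\sum_{\iota\text{ with domain }J}\ \int_{F(I,\mu,\iota)}\ell_n\,d\nu$$
is a nonnegative supermartingale, because its sets and measures do not depend on the data. There are at most $C(\log V)^{K+2}$ indices of scale $V$, and $\sum_V(\log V)^{-2}$ converges over the scales. By Ville's inequality, for large $C$ the event
$$\Omega_3\triangleq\{S_n^I\le C(\log V)^{K+4}S_0^I\text{ for all }I\text{ and }n\}$$
has probability at least $1-\varepsilon/3$.

**Part (i).** Work on $\Omega_1\cap\Omega_2\cap\Omega_3$, and fix $n,x,y,V$. All $\mu\in G_{x,y}$ with $V_n(\mu)=V$ have the same natural index $I$. Lemmas 14–16 give
$$\sum_{\mu\in G_{x,y}:\,V_n(\mu)=V}W(\mu)B_n(\mu)\le C\Big(S_n^I+W(G_{x,y})V^{-(2K+1)d}\Big)\prod_{j\notin J}U_j^{d/2}.\tag{5}$$

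The product is at most $V^{2Kd}$, so the second term contributes at most $CW(G_{x,y})V^{-d}$. For the first term, note that each model has at most $y^{|J|}$ pinnings with domain $J$. By $\Omega_3$ and Lemma 17, the whole right side of (5) is at most
$$CW(G_{x,y})(\log V)^{K+4}z^K\min\{1,zV^{-d/2}\}.$$

Let $\eta\triangleq\min\{1,p-K\}$. The minimum in the last display is at most $(zV^{-d/2})^\eta$. Also $1\le z\le Cw(\mu)(\log V)^{d/2}$ for every $\mu\in G_{x,y}$. Hence (5) is at most
$$C(\log V)^{K+4+pd/2}\,V^{-\eta d/2}\sum_{\mu\in G_{x,y}}W(\mu)w(\mu)^p.$$
Summing over $x$, $y$ and the scales $V\ge v$ yields
$$\sum_{\mu:\,|\mu|+\Delta_n(\mu)\ge v}W(\mu)B_n(\mu)\le CM_p(W)\,v^{-\beta}\qquad\text{for all }n,v.\tag{6}$$
Since $\Pi_n(\mu)\le W(\mu)B_n(\mu)/W(g)$, part (i) follows.

**Parts (ii) and (iii).** Letting $\varepsilon\to0$ shows that almost surely (6) holds with some finite $C$. Apply this to the uniform prior on $\{g,\mu\}$, for each of the countably many $\mu$. If $\mu$ is not exact, then $\Delta_n(\mu)\to\infty$, and so $B_n(\mu)\to0$.

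Suppose $\mu$ is exact. Colors of $\mu$ or $g$ that belong to no recurrent cell contribute eventually constant factors to $B_n(\mu)$. For a recurrent cell $(i,j)$, the vectors $\mathbf f=\mathbf n_i-\mathbf n_{ij}$ and $\mathbf e=\mathbf N_j-\mathbf n_{ij}$ are eventually constant. Also $\mathbf N_j/N_j\to\theta_j$ and $\theta_j^{\mathbf e}>0$. By (2),
$$m(\mathbf n_i)/m(\mathbf N_j)\to\theta_j^{\mathbf f}/\theta_j^{\mathbf e},$$
and the prediction at color $i$ tends to $\theta_j$. Thus $B_n(\mu)$ has a finite limit. Every late step lies in a recurrent cell, so the prediction error of $\mu$ tends to zero.

There are finitely many models with $|\mu|<v$, and (6) bounds the total contribution of the others uniformly in $n$. So $(W(\mu)B_n(\mu))_\mu$ converges in $\ell_1$. Its limit is supported on exact models and has mass at least $W(g)$. Normalizing proves (ii). The claim about the averaged prediction follows from (ii) by dominated convergence. ∎

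## Appendix B. Proofs of the Negative Results

### B.1 Proof of Proposition 5

Take one observation and two actions $a,b$. Let $\xi^g$ record the parity of $t$, and let $\xi$ have one state. Action $a$ pays 1 with probability $1/2$. Action $b$ pays 1 with probability $1/4$ at even times and $3/4$ at odd times. The policy plays $b$ exactly at the times $8^i+i$, $i\ge1$.

Between the $i$th use of $b$ and the next, the true probability changes by $1/2$, while the prediction of $\xi$ changes by $O(1/i)$. The error is therefore at least $1/5$ infinitely often, on every trajectory.

By (3) and the law of the iterated logarithm, the steps with action $a$ contribute at most $n^{-1/2}e^{O(\log\log n)}$ to $L_n(\xi^g)/L_n(\xi)$, almost surely. There are $N\le\log_8n$ steps with action $b$. Their contribution to the numerator is at most 1, and by (3) their contribution to the denominator is at least $C^{-1}2^{-N}(1+N)^{-1/2}$. Since $2^N\le n^{1/3}$, the ratio is at most $n^{-1/6+o(1)}$. ∎

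### B.2 Proofs of Theorem 7 and Corollary 8

We construct a random model that reproduces the true law of the rewards for a whole open set of parameters. Averaging over such models avoids the parameter cost that $g$ has to pay.

A *stack* is a word over $\mathcal R$ with no two equal adjacent letters. Let $z\circ r$ remove the last letter of $z$ if that letter is $r$, and append $r$ otherwise. Then $(z\circ r)\circ r=z$, and these moves make the stacks into a tree. Write $\mathrm{top}(z)$ for the last letter of a nonempty stack. We use $\mathcal R$ as the set of colors.

Let $\tau\triangleq\min_{j,r}\theta_j(r)$. For $0<\rho\le1/2$, put
$$\Theta\triangleq\{(\vartheta_r)_{r\in\mathcal R}:\vartheta_r(r)\ge1-\rho\tau/2\text{ for all }r\}.$$

**Lemma 18** *For $\vartheta\in\Theta$ and $j\in[K]$, there is a distribution $\psi_j$ on stacks of even length with the following properties.*

*(a) $\psi_j\{|z|>2b\}\le\rho^b$ for every integer $b\ge0$.*

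*(b) Draw $X\sim\psi_j$ and $u\sim\theta_j$ independently, put $Y=X\circ u$, and draw $r\sim\vartheta_{\mathrm{top}(Y)}$. Then $(Y\circ r,\,r)$ has law $\psi_j\otimes\theta_j$.*

**Proof** Let $\pi(z,\cdot)$ be $\theta_j$ for $|z|$ even, and $\vartheta_{\mathrm{top}(z)}$ for $|z|$ odd. Every move toward the root has positive probability. Starting with weight 1 at the empty stack, we can therefore define weights $\psi$ along the tree so that
$$\psi(z)\pi(z,r)=\psi(z\circ r)\pi(z\circ r,r)\qquad\text{for all }z,r.\tag{7}$$
The children of an even stack $z$ have total weight at most $2\psi(z)$. Those of an odd stack have total weight at most $(\rho/2)\psi(z)$. So the stacks of length $2i$ have total weight at most $\rho^i$.

Rescale $\psi$ so that the even stacks have total weight 1, and let $\psi_j$ be its restriction to them. Rescaling does not increase any weight, so (a) follows from $\sum_{i>b}\rho^i\le\rho^b$.

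By (7), for an odd stack $z$,
$$\Pr(Y=z)=\sum_u\psi(z\circ u)\theta_j(u)=\sum_u\psi(z)\pi(z,u)=\psi(z).$$
For an even stack $z$, the probability that the new stack is $z$ and the reward is $r$ is then $\psi(z\circ r)\pi(z\circ r,r)=\psi(z)\theta_j(r)$. This is (b). ∎

**Proof of Theorem 7** Choose $\alpha$ with $pd/2<\alpha<Kd/2$. The divergence of $\sum_s\omega_ss^{pd/2}$ implies that
$$\sum_{2^l\le s<2^{l+1}}\omega_s\ge2^{-\alpha l}\tag{8}$$
for infinitely many $l$.

Choose $\zeta>0$ so small that $\zeta'\triangleq2K\zeta\log_2|\mathcal R|$ satisfies $(1-\zeta')Kd/2>\alpha+\zeta'$. Then choose $\rho\le1/2$ with $\rho^\zeta\le1/4$. For each $l$, let $\mathcal Z$ be the set of even stacks of length at most $2\lceil\zeta l\rceil$, and put
$$Z\triangleq|\mathcal Z|^K=O(2^{\zeta'l}),\qquad n_l\triangleq\lfloor(2^l-1)/Z\rfloor.$$

*The prior.* A *key* consists of initial stacks $(X^1,\dots,X^K)\in\mathcal Z^K$ and letters $u_t$, $t<n_l$. It defines the following model. At step $t$, with $j=1+(t\bmod K)$, the model forms $Y=X^j\circ u_t$ and uses the color $\mathrm{top}(Y)$. After observing $o_t=r_t$, it replaces $X^j$ by $Y\circ r_t$.

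The model enters a sink at time $n_l$, or when a stack leaves $\mathcal Z$, or on an observation outside $\mathcal R$. Storing the time and the stacks takes at most $n_lZ+1\le2^l$ states.

Draw the key at random, with the initial stacks uniform and the letters $u_t\sim\theta_{j_t}$ independent. Given the size $s\in[2^l,2^{l+1})$, let $W$ choose this random model, padded with unreachable states, with probability $1-2^{-s}$. With the remaining probability, let it choose uniformly among all models of size $s$. For the finitely many $s$ with $n_l=0$ or $s<|\mathcal R|$, use only the uniform choice.

This prior has full support and size distribution $\omega$. The key models have $k=|\mathcal R|$, and the others have exponentially small mass. This gives the claim about $M_{p'}(W)$.

*The average likelihood.* Write $n=n_l$ and $\mathbf r=(r_0,\dots,r_{n-1})$. Let $P(\mathbf r)$ be the true probability of $\mathbf r$, and let $\bar L_l(\mathbf r)$ be the average of $L_n$ over the random key.

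For $\vartheta\in\Theta$, let $P_\vartheta$ be the law of the stack process without truncation. In this process the initial stacks are independent with laws $\psi_j$, the letters $u_t$ are drawn as above, and $r_t\sim\vartheta_{\mathrm{top}(Y)}$. By Lemma 18(b) and induction, the stacks at each time have law $\bigotimes_j\psi_j$ and are independent of the earlier rewards. In particular, $P_\vartheta(\mathbf r)=P(\mathbf r)$.

Let $A$ be the event that some stack is outside $\mathcal Z$ at some time $t<n$. By Lemma 18(a),
$$P_\vartheta(A)\le Kn\rho^{\zeta l}\le K2^{-l}.$$

The uniform law gives mass $1/Z$ to each initial configuration in $\mathcal Z^K$, while $\bigotimes_j\psi_j$ gives it mass at most 1. Writing $d\vartheta$ for the product Dirichlet prior, we obtain
$$\bar L_l(\mathbf r)\ge\frac1Z\int_\Theta P_\vartheta(\mathbf r,A^c)\,d\vartheta=\frac{P(\mathbf r)}Z\Big(c_0-\int_\Theta P_\vartheta(A|\mathbf r)\,d\vartheta\Big),$$
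where $c_0>0$ is the prior mass of $\Theta$. The last integral has expectation at most $K2^{-l}$ under $P$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\bar L_l\ge c_0P(\mathbf r)/(2Z)$ for all large $l$.

*Comparison with the truth.* By (3) and the law of the iterated logarithm, $L_n(g)\le P(\mathbf r)\,n^{-Kd/2+o(1)}$ almost surely. Along the values of $l$ that satisfy (8),
$$\sum_\mu W(\mu)B_{n_l}(\mu)\ge\frac{c_0\,2^{-\alpha l}}{4Z}\,n_l^{Kd/2-o(1)}\longrightarrow\infty,$$
by the choice of $\zeta$. For each fixed $\mu$, the sequence $B_n(\mu)$ does not depend on $W$ and is bounded by Theorem 6(iii). Hence $\Pi_{n_l}(\mu)\to0$ along these times. ∎

**Proof of Corollary 8** Since $w(\mu)\le|\mathcal A||\mu|^{1+d/2}$, condition (a) makes every $M_p(W)$ finite, and Theorem 6 gives (b). If (a) fails, then $\sum_s\omega_ss^{pd/2}=\infty$ for some $p>0$. Theorem 7, with any $K>p$, then contradicts (b). ∎

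### B.3 Proof of Proposition 11

Let the observations be pairs $(x_t,y_t)$ of independent fair bits, with $x_{-1}=y_{-1}=0$. The policy plays $a_t=x_{t-1}\oplus y_{t-1}$. In the first environment, $r_t=x_{t-1}$ and the true state is $x_{t-1}$. In the second, $r_t=y_{t-1}\oplus a_t$ and the true state is $y_{t-1}$.

The trajectories have the same law in both environments. All four pairs $(x,y)$ are almost surely recurrent, so no labeling can eventually match both state sequences. ∎

## Appendix C. Proofs of Type-2 Consistency and Online Optimality

### C.1 Proof of Theorem 10

The targets in Algorithm 1 depend on learned models, so Theorem 6 does not apply to them directly. We apply it to a countable family of fixed target sequences instead.

Take one of the countably many alphabets that the algorithm can produce, a map $\chi$ from $\mathcal S^g$ into it, and a finite word $v_0\cdots v_{t_0-1}$ over it. Define
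$$Y_t\triangleq v_t\quad(t<t_0),\qquad Y_t\triangleq\chi(q_{t+1})\quad(t\ge t_0).\tag{9}$$
By Assumption 2, the conditional law of $Y_t$ is a function of $(\min\{t,t_0\},q_t,a_t)$. So Assumption 1 holds for these targets, with the product of $\xi^g$ and a finite counter as the true DMM. The hypotheses on $W$ give those of Theorem 6 for every $d$ and $K$. Almost surely, then, Theorem 6(ii) holds for the rewards and for all sequences (9) at once.

Let $\mathcal S_\infty$ be the set of recurrent states of $\xi^g$. The successors of a fixed pair $(q,a)$ are i.i.d. by optional skipping. Hence, on almost every fair trajectory, $\mathcal S_\infty$ is *closed*: $\phi^g_{q,a}(\mathcal S_\infty)=1$ for all $q\in\mathcal S_\infty$ and all $a$. Fix a fair trajectory with these properties.

*Step 3 of the algorithm stabilizes.* Suppose the posteriors at some level converge in total variation to $\Pi_\infty$, whose largest atom is $b$. Eventually every posterior probability is within $b/10$ of its limit. A model newly selected after that time has limiting mass at least $0.8b$. Its later mass is at least $0.7b$, which exceeds half the maximum, so it is never replaced.

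The selected model is therefore eventually constant. Its limiting mass is at least $b/2$, so it lies in the support of $\Pi_\infty$.

*Each level learns one refinement.* We prove by induction on $l$ that $\mu_0,\dots,\mu_l$ are eventually constant, and that the resulting map satisfies
$$\lambda_l(h_t)=\lambda_l(h_{t'})\iff q_t\sim_lq_{t'}\qquad\text{for all large }t,t'.\tag{10}$$

For $l=0$ the targets are the rewards, and we put $P_{q,a}\triangleq\theta^g_{q,a}$.

For $l\ge1$, the induction hypothesis gives a map $\chi$ with $\lambda_{l-1}(h_t)=\chi(q_t)$ for large $t$. Its level sets on $\mathcal S_\infty$ are the $\sim_{l-1}$-classes there. Once $\lambda_{l-1}$ has stopped changing, level $l$ is therefore run on initial segments of one sequence (9). Let $P_{q,a}$ be the image of $\phi^g_{q,a}$ under $\chi$.

In both cases the posteriors converge, so $\mu_l$ stabilizes at an exact model. Writing $s_t$ for its state, for all large $t,t'$ we have
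$$c(s_t,a_t)=c(s_{t'},a_{t'})\iff P_{q_t,a_t}=P_{q_{t'},a_{t'}}.$$
Apply fairness to the product of this automaton with $\xi^g$. Each recurrent pair $(s,q)$ occurs with every action at arbitrarily late times. So for any recurrent pairs $(s,q)$ and $(s',q')$,
$$c(s,\cdot)=c(s',\cdot)\iff P_{q,a}=P_{q',a}\text{ for all }a.$$

For $l=0$, the right side says that $q\sim_0q'$. For $l\ge1$, since $\mathcal S_\infty$ is closed, it says that $\phi^g_{q,a}$ and $\phi^g_{q',a}$ agree on all $\sim_{l-1}$-classes for every $a$. Together with the induction hypothesis and the definition of $\lambda_l$, this proves (10).

*The returned level is final.* By (10), each score $l+\Delta_n(\lambda_l,\lambda_{l+1})$ is eventually constant if $\sim_l$ and $\sim_{l+1}$ agree on $\mathcal S_\infty$. Otherwise it tends to infinity.

The two relations agree for $l=|\mathcal S^g|$, so the minimal score is bounded. Since level $l$ has score at least $l$, only finitely many levels compete. The returned level is thus eventually a fixed $l$ for which $\sim_l$ and $\sim_{l+1}$ agree on $\mathcal S_\infty$.

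Because $\mathcal S_\infty$ is closed, the restriction of each relation to it determines the restriction of the next. Hence $\sim_l$ agrees with $\sim$ on $\mathcal S_\infty$, and (10) proves (i).

*The estimates converge.* Fix a $\sim$-class and an action. At their successive occurrences, the rewards are i.i.d., and so are the next classes, with the laws of the minimal MDP. By (i), the counts collected at a recurrent label differ from those of its class at only finitely many steps. Fairness and the strong law of large numbers give (ii).

Let $e_n$ be the largest difference between $\hat Q_n$ and $\bar Q$ over recurrent labels and actions. All values are bounded by $\max_{r\in\mathcal R}|r|/(1-\gamma)$. By (ii) and closedness, the estimated probability of leaving the recurrent labels tends to zero. Subtracting the two Bellman equations therefore gives $e_n\le\gamma e_n+o(1)$, so $e_n\to0$. The current label is eventually always recurrent, and (1) gives (iii). ∎

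### C.2 Proof of Corollary 12

Let $s$ be a recurrent state of a DMM $\xi$, and consider any entry $(\xi,s,a)$ in the list. Eventually it is among the first $f(t)$ entries. From then until it is used, each visit to $s$ uses either this entry or an earlier one. There are finitely many earlier entries, so it is eventually used. Each triple appears infinitely often, and hence the trajectory is fair.

By (1), $Q^*$ takes finitely many values. Theorem 10(iii) therefore implies that almost surely all but finitely many greedy actions are optimal. At most $f(n)$ of the first $n$ actions use an entry. ∎

## References

A. Barron, M. J. Schervish, and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Annals of Statistics*, 27:536–561, 1999.

P. J. Burke. The output of a queuing system. *Operations Research*, 4:699–704, 1956.

R. Cipollone, A. Jonsson, A. Ronca, and M. S. Talebi. Provably efficient offline reinforcement learning in regular decision processes. In *NeurIPS*, 2023.

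J. Corazza, I. Gavran, and D. Neider. Reinforcement learning with stochastic reward machines. In *AAAI*, 2022.

W. Cowan and M. N. Katehakis. Minimal-exploration allocation policies: Asymptotic, almost sure, arbitrarily slow growing regret. arXiv:1505.02865, 2015.

I. Csiszár and P. C. Shields. The consistency of the BIC Markov order estimator. *Annals of Statistics*, 28:1601–1619, 2000.

P. Diaconis and D. A. Freedman. Nonparametric binary regression: A Bayesian approach. *Annals of Statistics*, 21:2108–2137, 1993.

J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. CNRS, 1949.

S. Ghosal, J. Lember, and A. van der Vaart. Nonparametric Bayesian model selection and averaging. *Electronic Journal of Statistics*, 2:63–89, 2008.

R. Givan, T. Dean, and M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147:163–223, 2003.

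M. Hutter. Feature Markov decision processes. In *AGI*, 2009.

V. Jääskinen, J. Xiong, J. Corander, and T. Koski. Sparse Markov chains for sequence data. *Scandinavian Journal of Statistics*, 41:639–655, 2014.

F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

J. C. Kieffer. Strongly consistent code-based identification and order estimation for constrained finite-state model classes. *IEEE Transactions on Information Theory*, 39:893–902, 1993.

R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27:199–207, 1981.

M. M. H. Mahmud and J. W. Lloyd. Deterministic-probabilistic models for partially observable reinforcement learning problems. Manuscript, Australian National University, n.d.

O.-A. Maillard, P. Nguyen, R. Ortner, and D. Ryabko. Optimal regret bounds for selecting the state representation in reinforcement learning. In *ICML*, 2013.

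A. K. McCallum. *Reinforcement Learning with Selective Perception and Hidden State*. PhD thesis, University of Rochester, 1995.

K. Murjani and N. Patel. Exact distinguishability in non-Markovian decision processes. arXiv:2610.01527, 2026.

A. Ronca and G. De Giacomo. Efficient PAC reinforcement learning in regular decision processes. In *IJCAI*, 2021.

C. C. Strelioff and J. P. Crutchfield. Bayesian structural inference for hidden processes. *Physical Review E*, 89:042119, 2014.

P. Sunehag and M. Hutter. Consistency of feature Markov processes. In *ALT*, 2010.
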